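\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Functional Central Limit Theorem\\ for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Flamand and Brunel for stochastic gradient descent on a convex objective. The interpolated trajectory satisfies an exact identity in terms of the partial sums of the noise, a remainder, and an averaging operator of norm one. This identity also bounds its own remainder, which reduces the result to Donsker's theorem. No diffusion approximation, stochastic calculus, product of matrices or preliminary rate of convergence is needed. The argument removes one of the original assumptions and extends the convergence to time intervals that contain zero.
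\end{abstract}

\section{Introduction}

\subsection{Framework}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ random variables in a measurable space $E$. We consider the minimization of
\[
\Phi(\theta)=\E[\phi(X,\theta)],\qquad \theta\in\R^d,
\]
where the loss $\phi(x,\cdot)$ is convex, possibly non-smooth, and $\phi(X,\theta)$ is integrable for each $\theta$. Let $g:E\times\R^d\to\R^d$ be a measurable choice of subgradients: almost surely, $g(X,\theta)\in\partial\phi(X,\cdot)(\theta)$ for every $\theta$. Taking expectations in the subgradient inequality shows that $G(\theta)=\E[g(X,\theta)]$ belongs to $\partial\Phi(\theta)$. Stochastic gradient descent (SGD) with step-sizes $t_k=\delta/k$ starts from a fixed $\theta_0\in\R^d$ and iterates
\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}-t_k\,g(X_k,\theta_{k-1})
=\theta_{k-1}-\frac{\delta}{k}\big(G(\theta_{k-1})+\varepsilon_k\big),\qquad k\geq1.
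\end{equation}
The errors $\varepsilon_k=g(X_k,\theta_{k-1})-G(\theta_{k-1})$ are martingale differences for $\F_k=\sigma(X_1,\ldots,X_k)$.

Flamand and Brunel \cite[Theorem 3]{FB} proved that the fluctuations of this sequence around the minimizer $\theta^*$ have a functional limit: the polygonal line through the points $\big(k/n,\,k(\theta_k-\theta^*)/\sqrt n\big)$ converges in distribution to a Gaussian diffusion on $(0,\infty)$.

\subsection{Contributions}

Our contribution is an elementary proof of that theorem. Let $U$ and $S$ be the linear interpolations of $k(\theta_k-\theta^*)$ and of $-\delta(\varepsilon_1+\dots+\varepsilon_k)$. We read \eqref{eq:sgd} as a linear differential equation for $S-U$ and solve it, which gives
\[
U=S-MS-MR.
\]
Here $M$ averages a path over its past, and $R$ collects the errors of linearization and of discretization. Up to negligible terms, $R$ is an arbitrarily small fraction of $U$ in the uniform norm. Since averaging does not increase that norm, the identity forces $R$ to be small compared with $S$. Donsker's theorem and the continuous mapping theorem then apply.

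The statement we obtain is slightly stronger than the original. It holds on $[0,\infty)$, and it does not require the local envelope condition \cite[Assumption 5]{FB}, which turns out to follow from the other hypotheses. No result of \cite{FB} is used.

\subsection{Related work}

The recursion \eqref{eq:sgd} goes back to \cite{RM}, and the asymptotic normality of its last iterate to \cite{Chung,Sacks,Fabian}. Two methods for obtaining functional limits are relevant here.

The first is diffusion approximation. It was used in \cite{ADPY} for means on Riemannian manifolds, and it is the method of \cite{FB}. One proves that $\sqrt n(\theta_n-\theta^*)$ is tight, checks three limits for the transition kernels, and applies a theorem of Stroock and Varadhan \cite{SV} on each interval $[1/p,\infty)$. A diagonal extraction and an identification of the limit at time zero complete the proof. None of these steps appears below.

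The second method is older and is the closest to ours: one transfers an invariance principle from the noise to the iterates. Walk \cite{Walk} did this for the Robbins--Monro process in a Hilbert space; see also \cite{Berger}.\footnote{Our account of \cite{Walk,Berger} is from memory. The step-by-step comparison in this paragraph is with \cite{Zhang}.} Kersting \cite{Kersting} derived an invariance principle by approximating the iterates with weighted sums of i.i.d.\ variables, and Ruppert \cite{Ruppert} represented multidimensional iterates as weighted averages of the errors. We owe to this literature both the transfer strategy and the expression of the limit as a linear transform of a Brownian path. The same transform is used for urn models in \cite{ZhangHu}. A modern treatment is \cite[Sections 2 and 3]{Zhang}. There the recursion is unrolled into products of random matrices, these products are estimated, and the noise is summed by parts. For the functional result, an almost sure rate is established first, in order to pass to deterministic products, and the resulting linear recursion is compared with its continuous analogue. Proposition~\ref{prop:path} replaces all of these steps, and this is where our simplification lies. These works also cover situations that we do not, such as non-symmetric drifts and smaller step-size constants.

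Two further ingredients are borrowed. The proof of consistency is the supermartingale argument of Robbins and Siegmund \cite{RS}, also used in \cite{FB}. Lemma~\ref{lem:convex} adapts a monotone convergence argument from convex $M$-estimation \cite{Niemiro}.

\section{Main results}

We work throughout under the following hypotheses, which are Assumptions 2, 3 and 4 of \cite{FB}.

\begin{assumption}\label{ass:hessian}
The minimum of $\Phi$ is attained at a single point $\theta^*$. Near that point $\Phi$ is of class $C^2$, and the smallest eigenvalue $\lambda_1$ of $\nabla^2\Phi(\theta^*)$ is positive.
\end{assumption}

\begin{assumption}\label{ass:growth}
For some $L>0$ and every $\theta\in\R^d$, $\|G(\theta)\|\leq L\|\theta-\theta^*\|$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For some $\sigma>0$ and every $\theta\in\R^d$, $\E\|g(X,\theta)-G(\theta)\|^2\leq\sigma^2$.
\end{assumption}

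As in \cite{FB}, we take $\delta>1/\lambda_1$ and set
\[
H=\delta\nabla^2\Phi(\theta^*)-I_d,\qquad \Gamma=\E\big[g(X,\theta^*)g(X,\theta^*)^\top\big].
\]
After an isometric change of coordinates and the subtraction of a constant from $\phi$, we may assume that
\[
\theta^*=0,\qquad \Phi(0)=0,\qquad H=\operatorname{diag}(\mu_1,\ldots,\mu_d)\quad\text{with all }\mu_i>0.
\]
Besides the Euclidean norm $\|x\|$, we use $|x|=\max_i|x^{(i)}|$. For a path $w$, we write $|w|_T=\sup_{0\leq t\leq T}|w_t|$. The space of continuous paths from $[0,\infty)$ to $\R^d$, with locally uniform convergence, is denoted by $\Cont$, and $B$ is a standard Brownian motion in $\R^d$.

Apart from the continuous mapping theorem and Slutsky's lemma \cite[Theorems 2.7 and 3.1]{Billingsley}, we rely on three textbook results.
\begin{itemize}
\item A non-negative supermartingale converges almost surely to a finite limit.
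\item (Doob) A square integrable martingale $(N_k)$ in $\R^d$ satisfies $\E\max_{k\leq n}\|N_k\|^2\leq4\E\|N_n\|^2$. The same holds for continuous martingales.
\item (Donsker \cite[Theorem 8.2]{Billingsley}, \cite[Theorem 4.3.5]{Whitt}) If $\xi_1,\xi_2,\ldots$ are i.i.d., centered, with covariance $\Gamma$, then the polygonal line through the points $\big(k/n,(\xi_1+\dots+\xi_k)/\sqrt n\big)$, $k\geq0$, converges in distribution in $\Cont$ to $\Gamma^{1/2}B$.
\end{itemize}

The only prior information that we need on the iterates is that they converge.

\begin{theorem}\label{thm:consistency}
Almost surely, $\theta_k\to0$.
\end{theorem}

\begin{proof}
Convexity gives $\theta^\top G(\theta)\geq\Phi(\theta)\geq0$. With Assumptions~\ref{ass:growth} and \ref{ass:noise}, expanding the square in \eqref{eq:sgd} yields
\[
\E\big[\|\theta_k\|^2\mid\F_{k-1}\big]\leq(1+L^2t_k^2)\|\theta_{k-1}\|^2-2t_k\Phi(\theta_{k-1})+\sigma^2t_k^2.
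\]
The numbers $p_k=\prod_{j\leq k}\big(1+(L^2+\sigma^2)t_j^2\big)$ increase to a finite limit, and the inequality shows that
\[
\frac{1+\|\theta_k\|^2}{p_k}+2\sum_{j\leq k}\frac{t_j\Phi(\theta_{j-1})}{p_j}
\]
is a non-negative supermartingale. Its second term is non-decreasing. Hence, almost surely, $\sum_kt_k\Phi(\theta_{k-1})<\infty$ and $\|\theta_k\|$ has a finite limit. As $\sum_kt_k=\infty$, we have $\Phi(\theta_k)\to0$ along a subsequence. A further subsequence of $(\theta_k)$ converges, and its limit minimizes the continuous function $\Phi$, so it is $0$. The limit of $\|\theta_k\|$ is therefore $0$.
\end{proof}

We now introduce the averaging operator. For a locally bounded measurable $w:[0,\infty)\to\R^d$, let
\[
(Mw)^{(i)}_t=\int_0^1 w^{(i)}_{tu}\,\mu_iu^{\mu_i-1}\,\diff u,\qquad t\geq0,\quad i=1,\ldots,d.
\]
Each weight $\mu_iu^{\mu_i-1}$ is a probability density on $(0,1)$, so
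\begin{equation}\label{eq:norm}
|Mw|_T\leq|w|_T\qquad\text{for all }T>0.
\end{equation}
By dominated convergence and \eqref{eq:norm}, $M$ is a continuous linear map from $\Cont$ to itself. By its definition, it commutes with the rescaling $w\mapsto(w_{nt}/\sqrt n)_{t\geq0}$. Finally, for $v$ locally absolutely continuous on $(0,\infty)$,
\begin{equation}\label{eq:ode}
t\,v'_t=H(w_t-v_t)\ \text{ a.e.}\quad\Longleftrightarrow\quad v_t=(Mw)_t+t^{-H}c\ \text{ for some }c\in\R^d,
\end{equation}
where $t^{-H}=\operatorname{diag}(t^{-\mu_i})$. Indeed, the equation says that $t^{\mu_i}v_t^{(i)}$ has derivative $\mu_it^{\mu_i-1}w_t^{(i)}$, and one primitive of this function is $\int_0^t\mu_is^{\mu_i-1}w_s^{(i)}\diff s=t^{\mu_i}(Mw)_t^{(i)}$. In particular, $Mw$ is the only solution that is bounded near $0$.

The next proposition, an immediate consequence of \eqref{eq:ode}, expresses the limiting diffusion of \cite{FB} through $M$. The verification is in Appendix~\ref{app:proofs}.

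\begin{proposition}\label{prop:limit}
Let $W=\delta\Gamma^{1/2}B$. Up to indistinguishability, $Y=W-MW$ is the only continuous process on $(0,\infty)$ that solves
\begin{equation}\label{eq:sde}
\diff Y_t=-t^{-1}HY_t\,\diff t+\delta\Gamma^{1/2}\diff B_t,\qquad t>0,
\end{equation}
and tends to $0$ in probability as $t\downarrow0$.
\end{proposition}

For integers $k\geq0$, put
\[
U_k=k\theta_k,\qquad S_k=-\delta(\varepsilon_1+\dots+\varepsilon_k),
\]
and extend $U$ and $S$ to $[0,\infty)$ by linear interpolation. Their rescaled versions are
\[
Y^n_t=U_{nt}/\sqrt n,\qquad W^n_t=S_{nt}/\sqrt n.
\]
The process $Y^n$ is the rescaled trajectory studied in \cite{FB}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:hessian}, \ref{ass:growth} and \ref{ass:noise}, and for $\delta>1/\lambda_1$, the sequence $Y^n$ converges in distribution to $Y$ in $\Cont$.
\end{theorem}

\begin{remark}
Restricting a path to $(0,\infty)$ is a continuous operation, so Theorem~\ref{thm:main} contains \cite[Theorem 3]{FB}. It also shows that the exclusion of time zero, discussed in \cite[Remark 1]{FB}, is unnecessary. The early iterates do depend on $\theta_0$, but the factor $k/\sqrt n$ makes their contribution uniformly small.
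\end{remark}

The proof rests on two propositions. The first is deterministic and is the heart of the argument.

\begin{proposition}\label{prop:path}
Fix an outcome for which $\theta_k\to0$, and let $0<\eta\leq1/2$. There is a finite $C_\eta$, depending on the outcome, such that for all integers $m\geq1$,
\[
|U-(S-MS)|_m\leq4\eta|S|_m+2C_\eta+2\delta\max_{k\leq m+1}|\varepsilon_k|.
\]
\end{proposition}

\begin{proof}
Let $h(\theta)=\delta G(\theta)-\theta$. By Assumption~\ref{ass:hessian}, $h(0)=0$ and $h(\theta)=H\theta+o(|\theta|)$ as $\theta\to0$. Multiplying step $k+1$ of \eqref{eq:sgd} by $k+1$ gives
\begin{equation}\label{eq:increment}
U_{k+1}-U_k=-h(\theta_k)-\delta\varepsilon_{k+1},\qquad k\geq0.
\end{equation}
Thus $V=S-U$ has slope $h(\theta_k)$ on $(k,k+1)$. Define
\[
R_t=tH^{-1}h(\theta_k)-U_t,\qquad k\leq t<k+1,
\]
so that $tV'_t=H(U_t+R_t)=H(S_t+R_t-V_t)$ at non-integer times. Since $V$ is bounded near $0$, \eqref{eq:ode} gives $V=M(S+R)$ on $(0,\infty)$, and both sides vanish at $0$. That is,
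\begin{equation}\label{eq:identity}
U=S-MS-MR.
\end{equation}

It remains to bound $R$. By \eqref{eq:increment}, for $k\leq t<k+1$,
\[
R_t=k\big(H^{-1}h(\theta_k)-\theta_k\big)+(t-k)\big((H^{-1}+I_d)h(\theta_k)+\delta\varepsilon_{k+1}\big).
\]
Because $\theta_k\to0$, the first term has norm at most $\eta k|\theta_k|=\eta|U_k|$ for all but finitely many $k$, and the sequence $h(\theta_k)$ is bounded. So there is a finite $C_\eta$, independent of $m$, with
\[
|R|_m\leq\eta|U|_m+C_\eta+\delta\max_{k\leq m+1}|\varepsilon_k|.
\]
On the other hand, \eqref{eq:identity} and \eqref{eq:norm} give $|U|_m\leq2|S|_m+|R|_m$. Substituting this and using $\eta\leq1/2$, we get
\[
|R|_m\leq4\eta|S|_m+2C_\eta+2\delta\max_{k\leq m+1}|\varepsilon_k|.
\]
The claim follows, since $|U-(S-MS)|_m=|MR|_m\leq|R|_m$.
\end{proof}

The second proposition says that the noise behaves as if all subgradients were evaluated at the minimizer.

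\begin{proposition}\label{prop:noise}
We have $W^n\to W$ in distribution in $\Cont$, and $\max_{k\leq n}\|\varepsilon_k\|/\sqrt n\to0$ in probability.
\end{proposition}

\begin{proof}
The vectors $\xi_k=g(X_k,0)$ are i.i.d., centered, with covariance $\Gamma$, and the $\varepsilon_k-\xi_k$ are martingale differences. By independence, $\E\|\varepsilon_k-\xi_k\|^2=\E[q(\theta_{k-1})]$, where
\[
q(\theta)=\E\|g(X,\theta)-g(X,0)-G(\theta)\|^2\leq\E\|g(X,\theta)-g(X,0)\|^2.
\]
We have $q\leq4\sigma^2$ by Assumption~\ref{ass:noise}, and $q(\theta)\to q(0)=0$ as $\theta\to0$ by Lemma~\ref{lem:convex} in Appendix~\ref{app:lemma}. Theorem~\ref{thm:consistency} and bounded convergence give $\E\|\varepsilon_k-\xi_k\|^2\to0$. By Doob's inequality,
\[
\frac1n\,\E\max_{m\leq n}\Big\|\sum_{k\leq m}(\varepsilon_k-\xi_k)\Big\|^2\leq\frac4n\sum_{k\leq n}\E\|\varepsilon_k-\xi_k\|^2\longrightarrow0.
\]
It therefore suffices to prove both claims with $\xi_k$ in place of $\varepsilon_k$. The first is then Donsker's theorem for the vectors $-\delta\xi_k$. For the second, given $a>0$,
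\[
P\Big(\max_{k\leq n}\|\xi_k\|>a\sqrt n\Big)\leq a^{-2}\,\E\big[\|\xi_1\|^2\mathbf 1_{\{\|\xi_1\|>a\sqrt n\}}\big]\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $T\geq1$ and $\eta\in(0,1/2]$. By Theorem~\ref{thm:consistency}, Proposition~\ref{prop:path} applies almost surely. Take $m=nT$ and divide by $\sqrt n$. Since $M$ commutes with rescaling,
\[
|Y^n-(W^n-MW^n)|_T\leq4\eta|W^n|_T+\frac{2C_\eta}{\sqrt n}+\frac{2\delta}{\sqrt n}\max_{k\leq nT+1}|\varepsilon_k|.
\]
The middle term tends to $0$ almost surely. By Proposition~\ref{prop:noise}, the last term tends to $0$ in probability and $|W^n|_T$ is bounded in probability. As $\eta$ is arbitrary, the left-hand side tends to $0$ in probability, for every $T$. By Proposition~\ref{prop:noise} and the continuity of $M$, $W^n-MW^n$ converges in distribution to $W-MW=Y$. Slutsky's lemma concludes the proof.
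\end{proof}

Since time zero is included, the theorem applies to the maximum over a whole run of the algorithm. The formula $Y=W-MW$ bounds the limit; see Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:max}
The sequence $n^{-1/2}\max_{k\leq n}k\|\theta_k-\theta^*\|$ converges in distribution to $\sup_{0\leq t\leq1}\|Y_t\|$. Moreover, for every $T>0$,
\[
\E\sup_{0\leq t\leq T}\|Y_t\|^2\leq16\,\delta^2\,T\Tr\Gamma.
\]
\end{corollary}

In \cite[Theorem 4]{FB}, this supremum is estimated through Dudley's entropy bound and Gaussian concentration.

\section{Conclusion}

Up to a uniformly negligible error, the rescaled SGD trajectory is the image of the rescaled noise under the fixed linear map $I-M$. Convexity serves to prove that the iterates converge and that the noise is mean-square continuous at the minimizer. The pathwise step uses only the first-order expansion of $G$ at that point.

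The condition $\delta\lambda_1>1$ of \cite{FB} is exactly what makes $M$ an average. The last iterate remains asymptotically normal for $1/2<\delta\lambda_1\leq1$ (see \cite[Theorem 2.3]{Zhang}), but that range lies outside the theorem considered here, and we have not treated it.

\appendix

\section{Intermediate lemma}\label{app:lemma}

\begin{lemma}\label{lem:convex}
There are square integrable random variables $Q_r$, $r>0$, such that $\E[Q_r^2]\to0$ as $r\downarrow0$ and, almost surely,
\[
|g(X,\theta)-g(X,0)|\leq Q_r\qquad\text{whenever }\|\theta\|_1:=\sum_i|\theta^{(i)}|\leq r.
\]
\end{lemma}

\begin{proof}
Almost surely, the function $\psi(\theta)=\phi(X,\theta)-\phi(X,0)-g(X,0)^\top\theta$ is convex, non-negative and zero at $0$, and $\gamma(\theta)=g(X,\theta)-g(X,0)$ is a subgradient of $\psi$ at $\theta$. Let $u$ and $v$ range over the $2d$ signed coordinate vectors, and set
\[
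Q_r=\frac1r\sum_u\psi(2ru).
\]
If $\|\theta\|_1\leq r$, then $\theta+rv$ is a convex combination of the points $2ru$, so
\[
r\,\gamma(\theta)^\top v\leq\psi(\theta+rv)-\psi(\theta)\leq rQ_r.
\]
Maximizing over $v$ gives $|\gamma(\theta)|\leq Q_r$.

The subgradient inequality at the points $2ru$ gives $0\leq Q_r\leq2\sum_u\gamma(2ru)^\top u$. The right-hand side is square integrable by Assumption~\ref{ass:noise}, and its mean is $2\sum_uG(2ru)^\top u\leq8dLr$ by Assumption~\ref{ass:growth}. Since $\psi$ is convex and $\psi(0)=0$, $Q_r$ decreases as $r\downarrow0$. Its limit is non-negative with mean zero, so it vanishes almost surely. Dominated convergence, with the bound $Q_1^2$, yields $\E[Q_r^2]\to0$.
\end{proof}

In particular, $\|g(X,\theta)-G(\theta)\|\leq\|g(X,0)\|+\sqrt d\,Q_1+L$ for all $\|\theta\|_1\leq1$. This square integrable envelope is what \cite[Assumption 5]{FB} asks for.

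\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:limit}}

For a continuous process $Z$, equation \eqref{eq:sde} means that, almost surely, $Z_t-Z_s=W_t-W_s-\int_s^tu^{-1}HZ_u\,\diff u$ for all $0<s<t$. Equivalently, $v=W-Z$ is continuously differentiable and $tv'_t=H(W_t-v_t)$. By \eqref{eq:ode}, the solutions are the processes $Z_t=Y_t-t^{-H}c$, where $c$ is a random vector. Now $Y$ is continuous on $[0,\infty)$ with $Y_0=0$, and $|t^{-H}c|\geq|c|$ for $t\leq1$. Hence $Z_t\to0$ in probability if and only if $c=0$ almost surely. \qed

\subsection{Proof of Corollary~\ref{cor:max}}

The norm of a polygonal line is largest at a vertex, so the first claim follows from Theorem~\ref{thm:main} and the continuity of $w\mapsto\sup_{t\leq1}\|w_t\|$ on $\Cont$. Since $M$ averages each coordinate separately, $\sup_{t\leq T}|Y^{(i)}_t|\leq2\sup_{t\leq T}|W^{(i)}_t|$. Doob's inequality then gives $\E\sup_{t\leq T}|Y_t^{(i)}|^2\leq16\,\delta^2\,T\,\Gamma_{ii}$, and we sum over $i$. \qed

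\end{document}
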